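\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Gs}{\Gamma_{\!\star}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{sass}{Standing Assumption}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{revexample}{Example 1 revisited}
\newtheorem{rem}{Remark}

\title{\bf Discounted LQR: exact stability conditions from optimal value functions for plants with invertible state matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the discounted linear quadratic regulator for a stabilizable discrete-time plant of order $n$ with positive definite weights. De Brusse et al.\ gave a sufficient condition for stability of the optimal closed loop that involves the optimal value function, but neither the state matrix $A$ nor the optimal gain. For invertible $A$, we extend it to a necessary and sufficient condition with the same feature. The new condition is a linear matrix inequality built from the optimal value functions at $N$ positive discount factors, namely the given one and $N-1$ smaller ones. It reduces to the earlier condition when $N=1$. It is exact for any $8n^3$ discount factors ($8n^2$ for controllable plants), for almost every choice of $2n-1$, and, for almost every plant, with three. For controllable plants, an exact variant also dispenses with the input matrix and the input weight. We further show that no test based on $n-2$ prescribed discount factors below one is exact for all plants, and that for singular $A$ even the whole family of value functions may fail to determine stability.
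\end{abstract}

\section{Introduction}

Discounting breaks the link between optimality and stability that holds for the standard linear quadratic regulator (LQR). Under the usual stabilizability and detectability assumptions, the optimal controller is stabilizing when the discount factor $\gamma$ is close to $1$, but it need not be otherwise \cite{Postoyan17}. Sufficient conditions for nonlinear systems can be found in \cite{Postoyan17,Gaitsgory18,Zanon,Moldenhauer}. When the value function is learned and the model is unknown, one would like to read stability from the value function itself, as in \cite{Westenbroek,Zhao}.

The closest work is that of de Brusse, Daafouz, Granzotto, Postoyan and Ne\v si\'c \cite{dB}, which contains two such conditions for the discounted LQR. The first, \cite[Theorem 1]{dB}, uses neither the state matrix $A$ nor the optimal gain, but it is only sufficient. The second, \cite[Theorem 2]{dB}, is necessary and sufficient, but it is a reparametrized Lyapunov inequality and so requires the closed-loop matrix. This leaves two questions.
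\begin{enumerate}
\item[1)] Is there a necessary and sufficient stability condition that uses optimal value functions, but neither the state matrix nor the optimal gain?
\item[2)] How much information does any such condition need?
\end{enumerate}

We answer question 1) positively when $A$ is invertible. This property holds for every zero-order hold discretization of a finite-dimensional linear system, and it can be checked on the value function. We construct a linear matrix inequality (LMI) from the optimal value functions at $\gamma$ and at $N-1$ smaller discount factors, whose optimal controllers need not be stabilizing. The LMI is sufficient for every $N$, and it is the condition of \cite[Theorem 1]{dB} when $N=1$. Our main result, Theorem~\ref{thm:exact}, states that it is also necessary for a plant of order $n$ in each of the following cases:
\begin{itemize}
\item $N\ge 8n^3$, or $N\ge 8n^2$ if the plant is controllable, whatever the discount factors;
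\item $N\ge 2n-1$, for almost every choice of the additional discount factors;
\item $N\ge 3$, for almost every plant.
\end{itemize}
In these cases the LMI even gives the exact closed-loop spectral radius. For controllable plants, we then remove the input matrix and the input weight from the condition.

The value functions do not determine $A$ in general, so the result does not follow from identifying the model. We show instead that the remaining ambiguity is a compact group which the closed-loop matrix normalizes. A bound on the number of zeros of a function built from the Riccati solution then shows that polynomially many discount factors reveal this group.

Concerning question 2), we prove that the condition of \cite[Theorem 1]{dB} is, up to a boundary case, the best possible with one value function when $A$ is invertible and the input matrix is nonzero. For $\gamma<1$, at least $n-1$ prescribed discount factors are needed to cover all plants. Finally, invertibility of $A$ cannot be dropped: two singular plants can share all their value functions while only one has a stable optimal closed loop.

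Asking whether all models consistent with some data share a property is the viewpoint of data informativity \cite{vanWaarde}, where the data are trajectories. Models with the same value functions are studied for Markov decision processes in \cite{Grimm,Letcher}. In particular, \cite[Proposition 12]{Letcher} shows that varying the discount factor does not in general identify the transition kernel. Several discount factors are used in \cite{Cao} to identify rewards. To our knowledge, it has not been shown before that optimal value functions decide closed-loop stability.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:pb} states the problem. Sections~\ref{sec:main} and~\ref{sec:lim} address questions 1) and 2), respectively. Section~\ref{sec:concl} concludes.

\section{Notation}\label{sec:not}

The identity matrix is $I$, the spectral radius of $M$ is $\rho(M)$, and $M^{-\top}:=(M^{-1})^\top$. The notation $X\succ Y$ ($X\succeq Y$) means that $X$ and $Y$ are symmetric and that $X-Y$ is positive (semi-)definite. Analytic means real analytic, and null sets refer to Lebesgue measure. For a nonempty family $\mathcal H$ of positive definite $n\times n$ matrices, we define the compact group
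\[
\Gamma(\mathcal H):=\{U\in\R^{n\times n}: U^\top HU=H \text{ for all } H\in\mathcal H\}.
\]
For a group $\Gamma$ of $n\times n$ matrices, the space of invariant forms, symmetric or not, is
\[
\mathcal I(\Gamma):=\{X\in\R^{n\times n}: U^\top XU=X\text{ for all }U\in\Gamma\}.
\]

\section{Problem statement}\label{sec:pb}

\subsection{Discounted LQR}

For a discount factor $\beta>0$, consider the plant and the cost
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad \sum_{k=0}^\infty\beta^k\big(x_k^\top Qx_k+u_k^\top Ru_k\big),
\end{equation}
with $x_k\in\R^n$ and $u_k\in\R^m$. We keep the standing assumptions of \cite{dB}.

\begin{sass}[SA1] There exists $K$ with $\rho(A+BK)<1$.\end{sass}
\begin{sass}[SA2] $Q\succ0$ and $R\succ0$.\end{sass}

By the matrix inversion lemma, the Riccati equation of \eqref{eq:sys} reads
\begin{equation}\label{eq:ric}
P_\beta=Q+A^\top W_\beta^{-1}A,\qquad W_\beta:=Z_\beta+G,\quad Z_\beta:=(\beta P_\beta)^{-1},\quad G:=BR^{-1}B^\top .
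\end{equation}
We use the following classical facts, see \cite{Kucera,LR}. For any $A$, $B$ and $\beta>0$, under SA2, equation \eqref{eq:ric} has a solution $P_\beta\succ0$ if and only if $(\sqrt\beta A,B)$ is stabilizable. This solution is then unique, and the optimal value function is $V^\star_\beta(x)=x^\top P_\beta x$. The optimal gain is $K_\beta=-\beta(R+\beta B^\top P_\beta B)^{-1}B^\top P_\beta A$, and
\begin{equation}\label{eq:F}
F_\beta:=A+BK_\beta=(I+\beta GP_\beta)^{-1}A=Z_\beta W_\beta^{-1}A,\qquad \rho(F_\beta)<\beta^{-1/2}.
\end{equation}

The linearization of \eqref{eq:ric} is the invertible map $X\mapsto X-\beta F_\beta^\top XF_\beta$, so $P_\beta$ is analytic in $(\beta,A,B)$. Under SA1, $P_\beta$ exists for all $\beta\in(0,1]$, is nondecreasing in $\beta$, and tends to $Q$ as $\beta\to0$. Since $P_\beta\succeq Q$, we also have
\begin{equation}\label{eq:inf}
(A,B)\text{ controllable}\ \Longrightarrow\ Z_\beta\text{ is analytic on }(0,\infty)\text{ and }\lim_{\beta\to\infty}Z_\beta=0 .
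\end{equation}
Discount factors larger than $1$ will appear in proofs only.

\subsection{Conservatism of the existing condition}

Fix the discount factor of interest $\gamma\in(0,1]$. The optimal closed loop is called stable if $\rho(F_\gamma)<1$. By \cite[Theorem 1]{dB}, this is the case if
\begin{equation}\label{eq:old}
\gamma^2P_\gamma GP_\gamma+Q+(\gamma-1)P_\gamma\succ0 .
\end{equation}

\begin{example}\label{ex:1}
The running example of \cite{dB} is
\[
A=\begin{bmatrix}-0.97&0\\3.88&0.97\end{bmatrix},\quad B=\begin{bmatrix}2\\-1\end{bmatrix},\quad Q=\diag(2,3),\quad R=5 .
\]
According to the numerical results reported there, the optimal closed loop is stable for $\gamma$ outside $[0.02,0.12]$, whereas \eqref{eq:old} holds only on $[0.30,1]$.\hfill$\Box$
\end{example}

\subsection{Objectives}

We aim to close this gap for all plants that satisfy the next assumption, without using $A$ or $K_\gamma$.

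\begin{ass}\label{ass:inv} $P_\gamma\succ Q$. By \eqref{eq:ric}, this is equivalent to the invertibility of $A$.\end{ass}

The available data are $B$, $Q$, $R$ and the matrices $P_{\beta_1},\dots,P_{\beta_N}$, for known discount factors
\begin{equation}\label{eq:betas}
\beta_1=\gamma,\qquad \beta_2,\dots,\beta_N\in(0,\gamma)\ \text{ distinct}.
\end{equation}
Our second aim is to show that neither the additional discount factors nor Assumption~\ref{ass:inv} can be dispensed with.

\section{Exact stability conditions based on optimal value functions}\label{sec:main}

Assumption~\ref{ass:inv} holds throughout this section. With $D_\beta:=P_\beta-Q\succ0$, equations \eqref{eq:ric} and \eqref{eq:F} become
\begin{equation}\label{eq:key}
AD_\beta^{-1}A^\top=Z_\beta+G,\qquad F_\beta=Z_\beta A^{-\top}D_\beta .
\end{equation}

\subsection{A hierarchy of sufficient conditions}

Define the positive definite matrices
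\begin{equation}\label{eq:HE}
H(\beta):=Z_\gamma^{-1}(Z_\beta+G)Z_\gamma^{-1},\qquad E(\beta):=D_\gamma D_\beta^{-1}D_\gamma .
\end{equation}
The matrices $H_i:=H(\beta_i)$ and $E_i:=E(\beta_i)$ depend on the data only. Let $\mathcal V$ be the real linear span of the pairs
\begin{equation}\label{eq:words}
\big(H_{i_1}H_1^{-1}H_{i_2}\cdots H_1^{-1}H_{i_k},\ \ E_{i_1}E_1^{-1}E_{i_2}\cdots E_1^{-1}E_{i_k}\big),
\end{equation}
where $k\ge1$ and $i_1,\dots,i_k\in\{1,\dots,N\}$. For $r>0$, consider the LMI
\begin{equation}\label{eq:LMI}
(X,Y)\in\mathcal V,\qquad r^2X\succ Y\succ0 .
\end{equation}
The stability test corresponds to $r=1$.

\begin{thm}\label{thm:suff}
Under Assumption~\ref{ass:inv}, every $(X,Y)\in\mathcal V$ satisfies $F_\gamma^\top XF_\gamma=Y$. Consequently, for any $N\ge1$, feasibility of \eqref{eq:LMI} implies $\rho(F_\gamma)<r$. For $N=1$ and $r=1$, feasibility of \eqref{eq:LMI} is equivalent to \eqref{eq:old}.
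\end{thm}

\begin{proof}
By \eqref{eq:key},
\[
F_\gamma^\top H(\beta)F_\gamma=D_\gamma A^{-1}(Z_\beta+G)A^{-\top}D_\gamma=E(\beta).
\]
In particular, $F_\gamma E_1^{-1}F_\gamma^\top=H_1^{-1}$. The identity $F_\gamma^\top XF_\gamma=Y$ therefore passes to the products \eqref{eq:words} and to their span. A solution to \eqref{eq:LMI} thus satisfies $X\succ0$ and $F_\gamma^\top XF_\gamma\prec r^2X$, which gives $\rho(F_\gamma)<r$. When $N=1$, the space $\mathcal V$ is spanned by the pair formed of $H_1=\gamma P_\gamma+\gamma^2P_\gamma GP_\gamma$ and $E_1=P_\gamma-Q$. The inequality $H_1\succ E_1$ is \eqref{eq:old}.
\end{proof}

Condition \eqref{eq:old} thus says that $H_1$ is a Lyapunov matrix for $F_\gamma$, and adding discount factors can only relax it. Theorem~\ref{thm:suff} also gives $\dim\mathcal V\le n^2$. To compute a basis, start from $(H_1,E_1)$ and repeatedly adjoin the right products by the pairs $(H_1^{-1}H_i,E_1^{-1}E_i)$ until the dimension stops growing. This takes at most $n^2$ rounds.

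\subsection{Symmetries of the optimal value functions}

We first describe the matrices $X$ that are available in \eqref{eq:LMI}. The next lemma follows from the classical structure theory of matrix $*$-algebras \cite{Farenick}.

\begin{lem}\label{lem:alg}
Let $H_1,\dots,H_N$ be any positive definite $n\times n$ matrices.
\begin{enumerate}
\item[(i)] The span of the products $H_{i_1}H_1^{-1}H_{i_2}\cdots H_1^{-1}H_{i_k}$ is $\mathcal I(\Gamma(H_1,\dots,H_N))$.
\item[(ii)] A strictly increasing chain of such spans, all with the same $H_1$, has at most $2n-1$ members.
\end{enumerate}
\end{lem}

\begin{proof}
After a congruence, $H_1=I$. The span is then a unital algebra $\mathcal A$ that is closed under transposition, and $\Gamma:=\Gamma(H_1,\dots,H_N)$ is the set of orthogonal elements of its commutant $\mathcal A'$.

(i) The algebra $\mathcal A'$ is closed under transposition, and it is spanned by $\Gamma$. Indeed, a symmetric element is a combination of its spectral projections $\Pi$, for which $2\Pi-I\in\Gamma$. A skew-symmetric element $L$ is the derivative at $t=0$ of $e^{tL}\in\Gamma$. Hence $\mathcal I(\Gamma)=\mathcal A''$, which equals $\mathcal A$ by the double commutant theorem.

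(ii) Decompose $\C^n$ into irreducible modules over the complexification of $\mathcal A$. Let $b$ be the number of summands, let $d_1,\dots,d_p$ be the dimensions of their distinct isomorphism classes, and let $a:=\sum_jd_j$. Wedderburn's theorem gives $\dim\mathcal A=\sum_jd_j^2$. On passing to a subalgebra of the same kind, the decomposition can be refined, so $b$ does not decrease and $a$ does not increase. If both are unchanged, then irreducible summands stay irreducible and non-isomorphic ones stay non-isomorphic, so the two algebras have the same dimension. The integer $a-b\in[1-n,n-1]$ therefore increases strictly along the chain.
\end{proof}

We next study the group
\[
\Gs:=\Gamma\big(\{P_\beta:\beta\in(0,1]\}\big).
\]
Letting $\beta\to0$ shows that $Q\in\mathcal I(\Gs)$. To handle plants that are only stabilizable, we show that the value functions determine the controllable subspace $\mathcal C$ of $(A,B)$.

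\begin{lem}\label{lem:ctrb}
A vector $x$ belongs to $\mathcal C$ if and only if $\beta\mapsto V_\beta^\star(x)$ extends from $(0,1]$ to an analytic function on $(0,\infty)$.
\end{lem}

\begin{proof}
Let $\mathcal S$ be the smallest $A$-invariant subspace containing $\mathcal C$ and $x$. All trajectories from $x$ stay in $\mathcal S$, so we may restrict the problem to $\mathcal S$. If $x\in\mathcal C$, the restriction is controllable and the extension exists.

Otherwise, let $\tau$ be the spectral radius of the map induced by $A$ on $\mathcal S/\mathcal C$. We have $\tau>0$ by invertibility and $\tau<1$ by SA1. The optimal cost at $x$ is analytic on $(0,\tau^{-2})$. Choose a nonzero complex-valued linear form $w$ on $\mathcal S$ that vanishes on $\mathcal C$ and satisfies $w\circ A=\lambda w$ with $|\lambda|=\tau$. Minimality of $\mathcal S$ gives $w(x)\ne0$. For any inputs, $|w(x_k)|=\tau^k|w(x)|$. The optimal cost is therefore at least $c/(1-\beta\tau^2)$ for some $c>0$, and no analytic extension reaches $\beta=\tau^{-2}$.
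\end{proof}

\begin{lem}\label{lem:rigid}
Let $(A',B',Q,R')$ be a second problem that satisfies SA1, SA2 and Assumption~\ref{ass:inv} and has the same $P_\beta$ for all $\beta\in(0,1]$. Then $U:=A'A^{-1}$ belongs to $\Gs$, and $G':=B'R'^{-1}B'^\top$ equals $UGU^\top$.
\end{lem}

\begin{proof}
Applying \eqref{eq:key} to both problems gives
\begin{equation}\label{eq:two}
U(Z_\beta+G)U^\top=Z_\beta+G',\qquad\beta\in(0,1].
\end{equation}
It suffices to prove $G'=UGU^\top$. Indeed, \eqref{eq:two} then gives $UZ_\beta U^\top=Z_\beta$, which is equivalent to $U^\top P_\beta U=P_\beta$.

By Lemma~\ref{lem:ctrb}, the two plants have the same controllable subspace $\mathcal C$. If $\mathcal C=\{0\}$, then $G=G'=0$. Otherwise, let the columns of $T$ be a basis of $\mathcal C$. Since $A\mathcal C=A'\mathcal C=\mathcal C$, we can write
\[
UT=TU_c,\qquad G=TG_cT^\top,\qquad G'=TG_c'T^\top .
\]
The two problems restricted to $\mathcal C$ are controllable, have invertible state matrices, and share their value functions. Hence \eqref{eq:two} also holds for them:
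\[
U_c(Z^c_\beta+G_c)U_c^\top=Z^c_\beta+G_c',\qquad Z^c_\beta:=(\beta T^\top P_\beta T)^{-1}.
\]
By \eqref{eq:inf}, this identity extends to all $\beta>0$, and letting $\beta\to\infty$ gives $U_cG_cU_c^\top=G'_c$. Thus $UGU^\top=G'$.
\end{proof}

The next proposition says that every symmetry of the value functions is compatible with the dynamics.

\begin{prop}\label{prop:sym}
The following holds under Assumption~\ref{ass:inv}.
\begin{enumerate}
\item[(i)] Every $U\in\Gs$ satisfies $UGU^\top=G$ and commutes with $GP_\beta$ for all $\beta\in(0,1]$.
\item[(ii)] $F_\beta\Gs F_\beta^{-1}=\Gs$ for all $\beta\in(0,1]$.
\item[(iii)] $U\in\Gs$ if and only if $UW_\beta U^\top=W_\beta$ for all $\beta\in(0,1]$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $U\in\Gs$. Multiplying \eqref{eq:ric} by $U^\top$ on the left and by $U$ on the right shows that $P_\beta$ also solves the Riccati equation of the plant $(AU,B)$. Taking $\beta=1$, this plant is stabilizable. Lemma~\ref{lem:rigid} then shows that $\widehat U:=AUA^{-1}$ belongs to $\Gs$ and satisfies $\widehat UG\widehat U^\top=G$.

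Thus $A\Gs A^{-1}$ is a closed subgroup of the compact Lie group $\Gs$. It has the same dimension and the same finite number of connected components, so $A\Gs A^{-1}=\Gs$. Every element of $\Gs$ is therefore of the form $\widehat U$, which gives $UGU^\top=G$ for all $U\in\Gs$. It follows that
\[
UGP_\beta U^{-1}=(UGU^\top)(U^{-\top}P_\beta U^{-1})=GP_\beta ,
\]
and (i) is proved. Item (ii) follows from (i), from $A\Gs A^{-1}=\Gs$ and from $F_\beta=(I+\beta GP_\beta)^{-1}A$.

The direct implication in (iii) follows from (i). Conversely, if $UW_\beta U^\top=W_\beta$ for all $\beta\in(0,1]$, then $U^\top W_\beta^{-1}U=W_\beta^{-1}$, so $P_\beta$ solves the Riccati equation of $(UA,B)$. As above, this plant is stabilizable, and Lemma~\ref{lem:rigid} gives $U\in\Gs$.
\end{proof}

\subsection{From all discount factors to finitely many}

The group $\Gs$ is defined by infinitely many value functions. We now show that $\nu$ of them suffice, wherever they are taken, with
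\[
\nu:=\begin{cases}8n^2&\text{if $(A,B)$ is controllable},\\ 8n^3&\text{otherwise.}\end{cases}
\]
Direct elimination in \eqref{eq:ric} is ill-suited to this purpose, because the Riccati equation can have $2^n$ isolated complex solutions. We count zeros through rank drops of polynomial matrices instead.

\begin{prop}\label{prop:zeros}
Suppose Assumption~\ref{ass:inv} holds, and let $U,C\in\R^{n\times n}$ with $U$ invertible. If
\begin{equation}\label{eq:UZ}
UZ_\beta U^\top-Z_\beta=C
\end{equation}
holds for $\nu$ distinct values of $\beta\in(0,1]$, then it holds for all $\beta\in(0,1]$.
\end{prop}

\begin{proof}
\emph{Step 1: reformulation.} Put $s:=1/\beta$. We use the classical invariant subspace description of the Riccati solution \cite{LR}. Let
\[
S(s):=\begin{bmatrix}A+GA^{-\top}Q&-sGA^{-\top}\\-A^{-\top}Q&sA^{-\top}\end{bmatrix},\qquad
M:=\begin{bmatrix}U&-CU^{-\top}\\0&U^{-\top}\end{bmatrix}.
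\]
By \eqref{eq:F} and \eqref{eq:key},
\[
\begin{bmatrix}I&0\\-\beta P_\beta&I\end{bmatrix}S(s)\begin{bmatrix}I&0\\ \beta P_\beta&I\end{bmatrix}
=\begin{bmatrix}F_\beta&-sGA^{-\top}\\0&sF_\beta^{-\top}\end{bmatrix}.
\]
Hence $\det S(s)=s^n$, and $S(s)$ has $n$ eigenvalues strictly inside the circle of radius $\sqrt s$ and $n$ strictly outside. Let $\Pi(s)$ be the spectral projection associated with the inner ones. It is analytic in $s$, it is a polynomial in $S(s)$ for each fixed $s$, and its range is that of $\left[\begin{smallmatrix}Z_\beta\\I\end{smallmatrix}\right]$. Define the idempotent map
\[
\Phi_s(Y):=(I-\Pi(s))\,Y\,\Pi(s).
\]
Since
\[
M\begin{bmatrix}Z_\beta\\I\end{bmatrix}=\begin{bmatrix}UZ_\beta U^\top-C\\I\end{bmatrix}U^{-\top},
\]
equation \eqref{eq:UZ} holds if and only if $M$ leaves the range of $\Pi(s)$ invariant, that is, $\Phi_s(M)=0$.

\emph{Step 2: the bound $8n^3$.} Let $\mathcal M(s)$ be the span of the matrices $S(s)^iMS(s)^j$, $0\le i,j<2n$, and let $d$ be its largest dimension for $s\ge1$. By the Cayley--Hamilton theorem, $\Phi_s$ maps $\mathcal M(s)$ into itself. Arrange the vectorized generators as the columns of a matrix. One of its $d\times d$ minors is a nonzero polynomial in $s$, of degree at most
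\[
\sum_{0\le i,j<2n}(i+j)=4n^2(2n-1)<8n^3 .
\]
Among any $8n^3$ zeros of $\Phi_s(M)$, there is therefore one, say $s_0$, with $\dim\mathcal M(s_0)=d$.

At $s_0$, we have $\Phi_{s_0}(S^iMS^j)=S^i\Phi_{s_0}(M)S^j=0$. The matrices $S^iMS^j-\Phi_s(S^iMS^j)$ thus span a space of dimension $d$ at $s_0$, and of dimension at least $d$ nearby. They belong to $\mathcal M(s)$, so they span it for $s$ near $s_0$. They also belong to the kernel of $\Phi_s$. Hence $\Phi_s(M)=0$ near $s_0$, and by analyticity for all $s\ge1$.

\emph{Step 3: growth estimates for controllable plants.} Suppose now that $(A,B)$ is controllable, so that Step 1 applies for all $s>0$. Write $S(s)=S_0+sS_1$. The matrix $A+GA^{-\top}Q=(AQ^{-1}A^\top+G)A^{-\top}Q$ is invertible. Hence each of $S_0$ and $S_1$ has rank $n$ and has $n$ nonzero eigenvalues, counted with multiplicity.

Near $s=0$, we separate the two groups of eigenvalues by a change of basis that is analytic and invertible at $s=0$. It brings $S(s)$ to the form $\diag(sL_1(s),L_2(s))$, with $L_1,L_2$ analytic. Both $L_1(0)$ and $L_2(0)$ are invertible because $\det S(s)=s^n$. The same argument applied to $S_1+s^{-1}S_0$ brings $S(s)$, for large $s$, to the form $\diag(\widetilde L_1,s\widetilde L_2)$, where the blocks $\widetilde L_1,\widetilde L_2$ and the change of basis have invertible limits. At both ends, $\Pi(s)$ selects the first block, so $\Phi_s$ extracts the lower left block of its argument.

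Let $\mathcal T_s(Y):=S(s)YS(s)^{-1}$ and $M_t(s):=\mathcal T_s^t(M)$ for integers $t\ge0$. The map $\mathcal T_s$ commutes with $\Phi_s$, and $M_t$ is a Laurent polynomial in $s$. The block forms give
\begin{equation}\label{eq:growth}
\Phi_s(M_t)=O\big((s+s^{-1})^t\big),\qquad M_t-\Phi_s(M_t)=O(1),\qquad\text{as }s\to0\text{ or }s\to\infty .
\end{equation}
They also show that, for large $s$, the restrictions of $\mathcal T_s$ to the range and to the kernel of $\Phi_s$ have disjoint spectra. For such $s$, the map $\Phi_s$ is a polynomial in $\mathcal T_s$.

\emph{Step 4: the bound $8n^2$.} Let $e$, $k$ and $k'$ be the largest dimensions, over $s>0$, of the spans of $\{M_t\}_{t\ge0}$, $\{\Phi_s(M_t)\}_{t\ge0}$ and $\{M_t-\Phi_s(M_t)\}_{t\ge0}$, respectively. By analyticity, each maximum is attained outside a discrete set. For large $s$, the first span is the direct sum of the other two, by Step 3. Hence $e=k+k'$, and $e\le4n^2$.

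Suppose that $\Phi_s(M)$ is not identically zero, so that $k\ge1$. Since $(M_t)$ is a Krylov sequence, the exterior product
\[
\Omega(s):=M_0\wedge M_1\wedge\dots\wedge M_{e-1}
\]
is a nonzero vector of Laurent polynomials. Split each factor as $\Phi_s(M_t)+(M_t-\Phi_s(M_t))$ and expand. A nonzero term has at most $k$ factors of the first kind and at most $k'$ of the second, so it has exactly $k$ of the first kind.

By \eqref{eq:growth}, all exponents of $\Omega$ therefore lie in $[-k(e-1),k(e-1)]$. A nonzero coordinate of $\Omega$ thus has at most $2k(e-1)$ positive zeros, counted with multiplicity. At each zero of $\Phi_s(M)$, all the factors $\Phi_s(M_t)=\mathcal T_s^t\Phi_s(M)$ vanish, so $\Omega$ vanishes to order at least $k$. Consequently $\Phi_s(M)$ has at most $2(e-1)<8n^2$ zeros.
\end{proof}

\subsection{Necessary and sufficient condition}

We can now state the main result.

\begin{thm}\label{thm:exact}
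Let $\gamma\in(0,1]$, suppose Assumption~\ref{ass:inv} holds, and take discount factors as in \eqref{eq:betas}. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $N\ge8n^3$, or $(A,B)$ is controllable and $N\ge8n^2$;
\item[(b)] $N\ge2n-1$, and $(\beta_2,\dots,\beta_N)$ lies outside a null set that depends on $(A,B,Q,R,\gamma)$;
\item[(c)] $N\ge3$, and $(A,B)$ lies outside a null set that depends on $(Q,R,\beta_1,\beta_2,\beta_3)$.
\end{enumerate}
Then, for every $r>0$, we have $\rho(A+BK_\gamma)<r$ if and only if \eqref{eq:LMI} is feasible. In particular, the optimal closed loop is stable if and only if some $(X,Y)\in\mathcal V$ satisfies $X\succ Y\succ0$.
\end{thm}

\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}. For necessity, let $\Gamma_j:=\Gamma(H_1,\dots,H_j)$ and $\mathcal X_j:=\mathcal I(\Gamma_j)$. By Lemma~\ref{lem:alg}(i) and Theorem~\ref{thm:suff},
\[
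\mathcal V=\{(X,F_\gamma^\top XF_\gamma):X\in\mathcal X_N\}.
\]
The map $U\mapsto\widetilde U:=Z_\gamma U^\top Z_\gamma^{-1}$ is an involution, and it coincides with inversion on $\Gs$. Hence $U\in\Gs$ if and only if $\widetilde U\in\Gs$. Moreover, by \eqref{eq:HE},
\begin{equation}\label{eq:tilde}
U^\top H(\beta)U=H(\beta)\iff\widetilde UW_\beta\widetilde U^\top=W_\beta .
\end{equation}
Proposition~\ref{prop:sym}(iii) then gives $\Gs\subset\Gamma_j$, so $\mathcal X_j\subset\mathcal I(\Gs)$ for every $j$.

It is enough to prove that
\begin{equation}\label{eq:goal}
\mathcal X_N=\mathcal I(\Gs).
\end{equation}
Indeed, $\mathcal I(\Gs)$ contains $Q$ and, by Proposition~\ref{prop:sym}(ii), it is invariant under $X\mapsto F_\gamma^\top XF_\gamma$. If $\rho(F_\gamma)<r$, it therefore contains
\[
X:=\sum_{k\ge0}r^{-2k}(F_\gamma^k)^\top QF_\gamma^k\succ0 .
\]
Then $Y:=F_\gamma^\top XF_\gamma\succ0$ satisfies $r^2X-Y=r^2Q\succ0$, and \eqref{eq:LMI} is feasible. We now prove \eqref{eq:goal} in each case.

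\emph{Case (a).} Let $U\in\Gamma_N$. By \eqref{eq:tilde}, $\widetilde U$ satisfies \eqref{eq:UZ} at $\beta_1,\dots,\beta_N$ with $C=G-\widetilde UG\widetilde U^\top$. Proposition~\ref{prop:zeros} gives $\widetilde UW_\beta\widetilde U^\top=W_\beta$ on $(0,1]$, and Proposition~\ref{prop:sym}(iii) gives $\widetilde U\in\Gs$. Hence $\Gamma_N=\Gs$.

\emph{Case (b).} Fix $\beta_1,\dots,\beta_j$ and suppose that $\mathcal X_j\ne\mathcal I(\Gs)$. Then $H(\beta)\in\mathcal X_j$ for only finitely many $\beta$, since otherwise case (a) would give $\Gamma_j=\Gs$. The dimensions of the spaces $\mathcal X_j$ are Borel functions of the discount factors. By Fubini's theorem, for almost every $(\beta_2,\dots,\beta_N)$, the chain $\mathcal X_1\subset\mathcal X_2\subset\cdots$ thus increases strictly until it reaches $\mathcal I(\Gs)$. By case (a), the latter space is itself a span of the kind considered in Lemma~\ref{lem:alg}. Item (ii) of that lemma gives $\mathcal X_{2n-1}=\mathcal I(\Gs)$.

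\emph{Case (c).} We show that $\mathcal X_3=\R^{n\times n}$ for almost every stabilizable pair $(A,B)$. The set of stabilizable pairs is open and star-shaped about $(0,0)$, and $H_1,H_2,H_3$ are analytic on it. The determinant of any $n^2$ vectorized products is therefore either identically zero or nonzero almost everywhere. So it suffices to find one pair for which $\Gamma_3=\{\pm I\}$.

Choose coordinates in which $Q=I$. Let $\Theta\succ0$ be tridiagonal with nonzero subdiagonal entries. Its eigenvalues are simple, so $\Theta=O^\top\Lambda^2O$ with $O$ orthogonal and $\Lambda$ diagonal with distinct positive entries. Take $B=0$ and $A=tO\Lambda$ with $t>0$ small. Then
\[
P_\beta=I+\beta t^2\Lambda^2+\beta^2t^4\Lambda\Theta\Lambda+\cdots
\]
is a convergent power series in $\beta t^2$. For $j=0,1,2$, let $\Sigma_j$ be $t^{-2j}$ times the divided difference of $\beta\mapsto P_\beta$ at $\beta_1,\dots,\beta_{j+1}$. As $t\to0$,
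\[
(\Sigma_0,\Sigma_1,\Sigma_2)\to(I,\Lambda^2,\Lambda\Theta\Lambda).
\]
Polynomials in $\Lambda^2$ give all diagonal matrices, and these generate $\R^{n\times n}$ together with $\Lambda\Theta\Lambda$. For small $t$, the products $\Sigma_{i_1}\Sigma_0^{-1}\Sigma_{i_2}\cdots\Sigma_0^{-1}\Sigma_{i_k}$ therefore span $\R^{n\times n}$.

Let $U\in\Gamma_3$. Since $G=0$, \eqref{eq:tilde} gives $\widetilde U^\top P_{\beta_i}\widetilde U=P_{\beta_i}$ for $i=1,2,3$. Hence $\widetilde U^\top X\widetilde U=X$ for each of the above products, and so for all $X\in\R^{n\times n}$. This forces $\widetilde U=\pm I$, that is, $U=\pm I$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:exact} covers plants that the data are far from determining. For instance, take $B=Q=R=I$ and $a\neq0$. All the matrices $A=aO$ with $O$ orthogonal then have the same value functions at every discount factor.\hfill$\Box$
\end{rem}

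\subsection{Removing the input matrix and the input weight}

The matrix $G$ cancels in the differences
\begin{equation}\label{eq:diff}
H_i-H_1=\frac{\gamma^2}{\beta_i}P_\gamma P_{\beta_i}^{-1}P_\gamma-\gamma P_\gamma,\qquad
E_i-E_1=D_\gamma D_{\beta_i}^{-1}D_\gamma-D_\gamma,\qquad i=2,\dots,N.
\end{equation}
The first is positive definite because $\beta_iP_{\beta_i}\prec\gamma P_\gamma$, and so is the second by Theorem~\ref{thm:suff}. Let $\mathcal V^\circ$ be built from these $N-1$ pairs as in \eqref{eq:words}, with the pair $i=2$ in the role of $(H_1,E_1)$. This space depends only on the discount factors, the matrices $P_{\beta_i}$, and $Q$, which is itself the value matrix for the discount factor $0$.

\begin{thm}\label{thm:free}
Suppose Assumption~\ref{ass:inv} holds.
\begin{enumerate}
\item[(i)] For $N\ge2$, feasibility of \eqref{eq:LMI} with $\mathcal V^\circ$ in place of $\mathcal V$ implies $\rho(F_\gamma)<r$. If $(A,B)$ is controllable, the converse holds whenever $N\ge8n^2$, and for almost every $(\beta_2,\dots,\beta_N)$ when $N\ge2n$.
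\item[(ii)] Let $(A',B',Q,R')$ be a second problem satisfying SA1 and SA2, with closed-loop matrices $F'_\beta$. If the two problems have the same $P_\beta$ at $8n^3$ distinct values of $\beta\in(0,1]$, then $\rho(F'_\beta)=\rho(F_\beta)$ for all $\beta\in(0,1]$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Sufficiency follows as in Theorem~\ref{thm:suff}. Let $(A,B)$ be controllable and $N\ge8n^2$. The group $\Gamma(H_2-H_1,\dots,H_N-H_1)$ contains $\Gs$. If $U$ belongs to it, then $\widetilde UZ_\beta\widetilde U^\top-Z_\beta$ takes the same value $C$ at $\beta_1,\dots,\beta_N$. By Proposition~\ref{prop:zeros} and \eqref{eq:inf}, it equals $C$ for all $\beta>0$, and letting $\beta\to\infty$ gives $C=0$. Thus $U\in\Gs$, and the two groups coincide. We conclude as after \eqref{eq:goal}. For $N\ge2n$, the argument of case (b) applies to the $N-1\ge2n-1$ pairs \eqref{eq:diff}.

(ii) Since $P_\beta\succ Q$ at the given values of $\beta$, the matrix $A'$ is invertible. At these values, $U:=A'A^{-1}$ satisfies the identity in \eqref{eq:two}, which is \eqref{eq:UZ} with $C=G'-UGU^\top$. By Proposition~\ref{prop:zeros}, applied to the first problem, the identity holds on $(0,1]$. Hence $P_\beta$ solves the Riccati equation of the second problem for all $\beta\in(0,1]$.

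Lemma~\ref{lem:rigid} and Proposition~\ref{prop:sym}(i) now give $U\in\Gs$, $G'=G$ and $F'_\beta=UF_\beta$. By Proposition~\ref{prop:sym}(ii), $(F'_\beta)^k=U_kF_\beta^k$ with $U_k\in\Gs$. Since $U_k^\top QU_k=Q$, the two powers have the same operator norm with respect to $Q$, and Gelfand's formula gives the result.
\end{proof}

Item (ii) does not require controllability. For any stabilizable plant with invertible $A$, the weight $Q$ and finitely many value functions, at arbitrarily small discount factors, thus determine the entire set of stabilizing discount factors in $(0,1]$.

\begin{revexample}
Here $n=2$, $A$ is invertible and $(A,B)$ is controllable. Let $\gamma>0$ be any stabilizing discount factor, including those in $(0,0.02)\cup(0.12,0.30)$ that \eqref{eq:old} misses. By Theorem~\ref{thm:exact}(b), the LMI \eqref{eq:LMI} certifies stability with almost any two additional discount factors. By Theorem~\ref{thm:free}(i), almost any three additional ones suffice when $B$ and $R$ are unknown.\hfill$\Box$
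\end{revexample}

\section{Limits of conditions based on optimal value functions}\label{sec:lim}

In this section we exhibit plants that produce the same data but differ in stability. The resulting limits apply to any test based on these data, whether or not it is an LMI.

\subsection{One discount factor}

Let $\sigma:=\rho(H_1^{-1}E_1)^{1/2}$, so that \eqref{eq:old} reads $\sigma<1$.

\begin{thm}\label{thm:one}
Suppose Assumption~\ref{ass:inv} holds and $B\ne0$. Consider all $A'$ such that $(A',B)$ is stabilizable and the problem $(A',B,Q,R)$ has the same $P_\gamma$. The supremum of $\rho(F'_\gamma)$ over these plants is $\sigma$.
\end{thm}

\begin{proof}
Choose coordinates in which $H_1=I$ and the first basis vector $e_1$ is in the range of $B$. By Theorem~\ref{thm:suff}, $F_\gamma'^\top F'_\gamma=E_1$, so $\rho(F'_\gamma)\le\sigma$.

Conversely, for $O$ in the rotation group $SO(n)$, put $F':=OE_1^{1/2}$ and $A':=(I+\gamma GP_\gamma)F'$. Then $A'^\top W_\gamma^{-1}A'=F'^\top H_1F'=P_\gamma-Q$. Hence $P_\gamma$ solves the Riccati equation of $(A',B)$, with closed-loop matrix $F'$. As $O\to I$, we have $\rho(F')\to\sigma$. It remains to show that $(F',B)$, and hence $(A',B)$, is controllable for a dense set of rotations $O$.

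Since $SO(n)$ is a connected analytic manifold, one such $O$ is enough. Factor $E_1^{1/2}=O_1T$, with $O_1\in SO(n)$ and $T$ upper triangular with positive diagonal. Let $O_2\in SO(n)$ map $e_j$ to $e_{j+1}$ for $j<n$. For $O=O_2O_1^\top$, the matrix $F'=O_2T$ is upper Hessenberg with nonzero subdiagonal entries, so $(F',e_1)$ is controllable.
\end{proof}

When $\sigma>1$, the data $(B,Q,R,P_\gamma)$ are thus compatible with an unstable closed loop. In the setting of Theorem~\ref{thm:one}, and apart from the boundary case $\sigma=1$, condition \eqref{eq:old} cannot be improved without more information.

\subsection{Fewer than $n-1$ discount factors}

\begin{thm}\label{thm:lower}
Let $\gamma\in(0,1)$ and $1\le N\le n-2$, and take any discount factors as in \eqref{eq:betas}. There exist $b>0$ and invertible $A,A'\in\R^{n\times n}$ such that, with $B=bI$ and $Q=R=I$, the two problems have the same $P_{\beta_1},\dots,P_{\beta_N}$, while $\rho(F_\gamma)<1<\rho(F'_\gamma)$.
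\end{thm}

\begin{proof}
Put $\ell:=n-1$ and denote the standard basis by $e_0,\dots,e_\ell$. For $a>0$, $c_0:=1$ and positive $c=(c_1,\dots,c_\ell)$, define
\[
A'e_0:=\sqrt a\,e_0,\qquad A'e_k:=\sqrt{c_k/c_{k-1}}\;e_{k+1}\quad(1\le k\le\ell),\qquad e_{\ell+1}:=e_1 .
\]
Let $U$ be the permutation matrix that exchanges $e_0$ and $e_1$, and let $A:=UA'$. The matrix $A'$ consists of a loop and a weighted cycle of length $\ell$, whereas $A$ is a single weighted cycle of length $n$. Hence
\[
\rho(A')=\max\{a^{1/2},c_\ell^{1/(2\ell)}\},\qquad\rho(A)=(ac_\ell)^{1/(2n)} .
\]

Since $N\le\ell-1$, we can write $\omega(\beta):=\prod_{i=1}^N(\beta-\beta_i)=\sum_{k=0}^{\ell-1}\omega_k\beta^k$. Note that $\omega(1)>0$. Define $c$ by
\[
c_k=ac_{k-1}-\eta\,\omega_{k-1},\qquad 1\le k\le\ell .
\]
For $a=1$ and small $\eta>0$, all $c_k$ are positive and $c_\ell=1-\eta\,\omega(1)<1$. Fix such an $\eta$. Then fix $a\in(1,1/\gamma)$ so close to $1$ that the $c_k$ remain positive and $ac_\ell<1$, and call the resulting vector $\bar c$. At $c=\bar c$, we have $\rho(A)<1<\rho(A')<\gamma^{-1/2}$.

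For $\beta\le\gamma$, the value matrix $P'_\beta$ of $(A',bI)$ is analytic in $(c,b)$ near $(\bar c,0)$. It is diagonal, because value iteration for this plant preserves diagonal matrices. Let $\delta(\beta,c,b):=e_1^\top P'_\beta e_1-e_0^\top P'_\beta e_0$. For $b=0$,
\[
\delta(\beta,c,0)=\frac{\sum_{k=0}^{\ell-1}c_k\beta^k}{1-c_\ell\beta^\ell}-\frac1{1-a\beta}
=\frac{\sum_{k=1}^{\ell}(c_k-ac_{k-1})\beta^k}{(1-a\beta)(1-c_\ell\beta^\ell)} .
\]
At $c=\bar c$, the last numerator is $-\eta\beta\omega(\beta)$, so $\delta(\beta_i,\bar c,0)=0$ for all $i$. The Jacobian of $(\delta(\beta_i,c,0))_{i\le N}$ with respect to $c$ at $\bar c$ is the product of an invertible diagonal matrix, the $N\times\ell$ matrix $[\beta_i^k]$, and an invertible bidiagonal matrix. It has rank $N$. By the implicit function theorem, for small $b$ there is $c(b)$, tending to $\bar c$ as $b\to0$, such that $\delta(\beta_i,c(b),b)=0$ for all $i$.

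For these parameters, $U$ commutes with each $P'_{\beta_i}$ and with $G=b^2I$. Hence $P'_{\beta_i}$ also solves the Riccati equation \eqref{eq:ric} for $A=UA'$. By \eqref{eq:F}, as $b\to0$ the two closed-loop matrices tend to the matrices $A$ and $A'$ associated with $\bar c$. Any sufficiently small $b>0$ gives the result.
\end{proof}

\subsection{Singular state matrices}

Without Assumption~\ref{ass:inv}, no number of discount factors is enough in general.

\begin{example}
Let $Q=I$, $R=1$ and
\[
B=\begin{bmatrix}2\\2\\0\end{bmatrix},\qquad
A=\begin{bmatrix}0&0&0\\0&0&0\\2&0&0\end{bmatrix},\qquad
A'=\begin{bmatrix}2&0&0\\0&0&0\\0&0&0\end{bmatrix}.
\]
Both plants are stabilizable. We check through the Bellman equation that both have $P_\beta=\diag(1+4\beta,1,1)$ for every $\beta>0$. Let $\xi$ be the first state coordinate. For $A$, the next state is $(2u,2u,2\xi)$, and
\[
\min_u\big\{u^2+4\beta\big[(1+4\beta)u^2+u^2+\xi^2\big]\big\}=4\beta\xi^2 ,
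\]
with minimizer $u=0$. For $A'$, the next state is $(2(\xi+u),2u,0)$, and
\[
\min_u\ (1+4\beta)\big[u^2+4\beta(\xi+u)^2\big]=4\beta\xi^2 ,
\]
with minimizer $u=-4\beta\xi/(1+4\beta)$. Both minima equal $x^\top(P_\beta-Q)x$, as required.

The first optimal closed loop is nilpotent. The second has the eigenvalue $2/(1+4\gamma)$, which exceeds $1$ when $\gamma<1/4$.\hfill$\Box$
\end{example}

\section{Conclusion}\label{sec:concl}

For stabilizable plants with invertible state matrix and positive definite weights, the sufficient condition of \cite[Theorem 1]{dB} is the first level of a hierarchy of LMIs that becomes necessary and sufficient after polynomially many levels. No level uses the state matrix or the optimal gain. For controllable plants, the input matrix and the input weight can be removed as well. Both the additional discount factors and the invertibility assumption are needed in general.

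Two problems remain open. For $\gamma<1$, the number of prescribed discount factors needed to cover all such plants lies between $n-1$ and $8n^3$, or $8n^2$ for controllable plants, and we do not know its exact order. Also, our results assume exact value functions, and quantitative error margins would be needed to apply them to learned ones.

\begin{thebibliography}{99}

\bibitem{dB} J. de Brusse, J. Daafouz, M. Granzotto, R. Postoyan and D. Ne\v si\'c, ``Discounted LQR: stabilizing (near-)optimal state-feedback laws,'' arXiv:2508.19599, 2025.

\bibitem{Postoyan17} R. Postoyan, L. Bu\c soniu, D. Ne\v si\'c and J. Daafouz, ``Stability analysis of discrete-time infinite-horizon optimal control with discounted cost,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 6, pp. 2736--2749, 2017.

\bibitem{Gaitsgory18} V. Gaitsgory, L. Gr\"une, M. H\"oger, C. M. Kellett and S. R. Weller, ``Stabilization of strictly dissipative discrete time systems with discounted optimal control,'' \emph{Automatica}, vol. 93, 2018.

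\bibitem{Zanon} M. Zanon and S. Gros, ``A new dissipativity condition for asymptotic stability of discounted economic MPC,'' arXiv:2106.09377, 2021.

\bibitem{Moldenhauer} R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Ne\v si\'c and M. Granzotto, ``Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality,'' arXiv:2604.08521, 2026.

\bibitem{Westenbroek} T. Westenbroek, F. Casta\~neda, A. Agrawal, S. Sastry and K. Sreenath, ``Lyapunov design for robust and efficient robotic reinforcement learning,'' in \emph{Conference on Robot Learning}, 2022.

\bibitem{Zhao} F. Zhao, X. Fu and K. You, ``Learning stabilizing controllers of linear systems via discount policy gradient,'' arXiv preprint, 2021.

\bibitem{vanWaarde} H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel, ``Data informativity: a new perspective on data-driven analysis and control,'' arXiv:1908.00468, 2019.

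\bibitem{Grimm} C. Grimm, A. Barreto, S. Singh and D. Silver, ``The value equivalence principle for model-based reinforcement learning,'' arXiv:2011.03506, 2020.

\bibitem{Letcher} A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster and O. Richardson, ``Inverting the Bellman equation: from $Q$-values to world models,'' arXiv:2606.21173, 2026.

\bibitem{Cao} H. Cao, S. N. Cohen and L. Szpruch, ``Identifiability in inverse reinforcement learning,'' arXiv:2106.03498, 2021.

\bibitem{Kucera} V. Ku\v cera, ``The discrete Riccati equation of optimal control,'' \emph{Kybernetika}, vol. 8, no. 5, pp. 430--447, 1972.

\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

\bibitem{Farenick} D. R. Farenick, \emph{Algebras of Linear Transformations}. Springer, 2001.

\end{thebibliography}
\end{document}
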